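# Catalogues of Thresholds for Neurons of Limited Precision: How Badly Canonical Thresholds Fail

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An analog neuron whose output is limited to $k$ values computes a $k$-ary weighted multilinear threshold function, with thresholds fixed by its output function. One set of thresholds serves for all such functions when $k\le3$, and Obradovic and Parberry showed that one set is not enough when $k\ge4$. We determine how many are needed. As the number $n$ of inputs grows, the logarithm of the least sufficient number of threshold sets is asymptotic to
$$\min\{(k-3)\,n\log(k\sqrt n),\ (n+k)\,n\log k\},$$
uniformly in $k\ge4$. In particular, the number jumps from one at $k=3$ to $n^{n/2}e^{O(n)}$ at $k=4$. A second transition occurs near $k=2n$. Below it, an evenly spaced grid of threshold sets is optimal to first order in the exponent. Above it, so is giving every function its own thresholds.

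## 1 INTRODUCTION

An analog neuron applies an increasing output function $g:\mathbf R\to[0,1]$ to a weighted sum of its inputs. Obradovic and Parberry (1990) observed that when the result is rounded to $k$ levels, the neuron simply compares the sum with $k-1$ thresholds determined by $g$. The weights and bias can be programmed, but the thresholds belong to the device.

They proved that for $k\le3$ this is no restriction, since there is a *canonical* set of thresholds with which every $k$-ary weighted multilinear threshold function can be computed. For each $k\ge4$ they gave two functions of two inputs which have no set of thresholds in common. A related phenomenon occurs for graphs. Answering a question of Jamison, Puleo (2019) showed that choices of three thresholds define infinitely many different classes of multithreshold graphs.

If one type of neuron does not suffice, how many types must be kept in stock? Call this number $N(n,k)$. The only earlier lower bound known to us is $N(n,k)\ge2$, and the question does not appear to have been raised.

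There are two natural ways to stock enough types. One can take all thresholds on a sufficiently fine grid, or one can take a separate set for each function. We will show that, on the logarithmic scale, the better of the two is always asymptotically optimal.

The lower bound comes from writing a long message into a function so that it can be read from *any* set of thresholds which computes the function. When $k$ is small, a few extra inputs can be devoted to each threshold. When $k$ is comparable to $n$ there are not enough inputs for this, and we use the geometry of numbers instead.

## 2 CATALOGUES OF THRESHOLDS

Let $\mathbf Z_k=\{0,\dots,k-1\}$. A *threshold vector* is a real vector $h$ with $h_1\le\dots\le h_{k-1}$. It *fits* a function $f:\mathbf Z_k^n\to\mathbf Z_k$ if there are weights $w\in\mathbf R^n$ and a bias $w_0\in\mathbf R$ such that, for all $x$ and $1\le p<k$,
$$f(x)\ge p\quad\text{iff}\quad w_0+w\cdot x\ge h_p .$$
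The bias stands for any number of constant inputs. The functions which some threshold vector fits are the $k$-ary weighted multilinear threshold functions, or *threshold functions* for short. Let $T(n,k)$ be their number.

A *catalogue* is a set of threshold vectors which contains a fit for every threshold function, and $N(n,k)$ is the least size of a catalogue. The members of a catalogue can be made strictly increasing by a small perturbation, after the biases have been raised slightly. Hence $N(n,k)$ is also the least number of increasing output functions needed to compute all threshold functions with single analog neurons.

Logarithms are natural. All implied constants are absolute, and all $o(\cdot)$ terms are uniform in $k$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $I_R$ for the set of integers in $[-R,R]$. From now on $k\ge4$ and
$$K=\lfloor (k-1)/2\rfloor .$$
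Translating the inputs changes only the bias. In the lower bounds we subtract $K$ from every input, so that the domain contains $I_K^n$.

## 3 TWO UPPER BOUNDS

The first bound uses the determinant method of Muroga, Toda and Takasu (1961), which Obradovic and Parberry extended to $k$-ary neurons.

**Theorem 3.1 :** $N(n,k)\le\big(10nk\,(k\sqrt n)^n\big)^{k-3}$.

**Proof:** Let $f$ be a threshold function. By lowering its thresholds slightly and then perturbing its weights $w$, we may assume that the sums $w\cdot x$ are distinct. Consider the inequalities $(x-y)\cdot w^*\ge1$, one for each pair of inputs with $w\cdot x>w\cdot y$. This system is feasible and has rank $n$, so it has a vertex. By Cramer's rule and Hadamard's inequality, clearing denominators gives an integer solution with $|w_i^*|\le(k\sqrt n)^n$.

Let $R=\lfloor nk(k\sqrt n)^n\rfloor$. Since $w^*$ orders the inputs as $w$ does, $f$ can be computed with weights $w^*$ and thresholds $h_p\in(\mathbf Z+\frac12)\cap[-R,R]$. Moving these thresholds by at most $1/4$ does not change $f$.

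Divide $[h_1-\frac14,h_{k-1}]$ into $9R$ equal parts, each of length at most $1/4$. Move $h_1$ to the left endpoint, and round $h_2,\dots,h_{k-2}$ down to points of division. After an affine change of scale, the thresholds are integers, the first being $0$ and the last $9R$. There are at most $(9R+1)^{k-3}$ such vectors. $\square$

The number of multilevel threshold functions has been studied by Olafsson and Abu-Mostafa (1988), Ngom, Stojmenović and Žunić (2003), and Anthony (2004). A crude form of the usual estimate is enough here.

**Theorem 3.2 :** $N(n,k)\le T(n,k)\le(2k)^{(n+k)n}$.

**Proof:** Again assume that the sums are distinct. Their order is determined by the region containing $w$ in an arrangement of fewer than $(2k)^n$ hyperplanes in $\mathbf R^n$. There are at most $(2k)^{n^2}$ regions. Given the order, each threshold has $k^n+1\le(2k)^n$ possible positions. $\square$

## 4 MATRICES OF LARGE DETERMINANT

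Our messages will be tuples of elements of a large finite abelian group. Let $m$ be sufficiently large, independently of $k$, and let $t=\lceil m^{2/3}\rceil$. Call an $m\times m$ matrix $M$ with entries in $I_K$ *good* if
$$|\det M|\ge(K\sqrt m/4)^m,\qquad \|M\|\le8K\sqrt m,\qquad \|M^{-1}\|\le m,$$
and its *group* $\mathbf Z^m/M\mathbf Z^m$ can be generated by $t$ elements.

Much finer information on the groups of random matrices is available (Nguyen & Wood, 2022). We need only the following, but we need it for every $K$.

**Theorem 4.1 :** The fraction of matrices over $I_K$ which are good is at least $9^{-m}/2$.

**Proof:** Let $P$ be the uniform distribution. The entries are independent, with mean zero and variance $\sigma^2=K(K+1)/3$. Hence
$$\mu=\mathbf E(\det M)^2=m!\,\sigma^{2m}\ge(K^2m/9)^m .$$
Let $P^*$ have density $(\det M)^2/\mu$ with respect to $P$. By Hadamard's inequality, $P^*\le9^mP$. It therefore suffices to show that each of the four conditions fails with $P^*$-probability $o(1)$.

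Where the first condition fails, the density is at most $(9/16)^m$.

For the second, take a $1/4$-net of the unit sphere with at most $9^m$ points. If $\|M\|>8K\sqrt m$, then $x^TMy>4K\sqrt m$ for some $x,y$ in the net. By Hoeffding's inequality, each pair has $P$-probability at most $e^{-8m}$. The $P^*$-probability of failure is thus at most $(729e^{-8})^m=o(1)$.

For the third, the cofactor formula shows that the $P^*$-expectation of the sum of the squared entries of $M^{-1}$ is at most $m^2(m-1)!\,\sigma^{2m-2}/\mu\le3m/2$. Now apply Markov's inequality.

If the fourth fails for a nonsingular $M$, then modulo some prime $p\le(K\sqrt m)^m$, some $t$ columns lie in the span of the other $m-t$. We argue as in Odlyzko (1988). Let $\alpha_p$ be the largest probability that an entry has a given residue modulo $p$. On a subspace of codimension at least $t$, some $t$ coordinates are determined by the rest. So the event has $P$-probability at most $2^m\alpha_p^{t^2}$. We have $\alpha_p\le2/(p+1)$ for $p\le2K+1$, and $\alpha_p=1/(2K+1)$ otherwise. The sum over $p$ is at most
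$$2^m\Big(\sum_p\big(2/(p+1)\big)^{t^2}+m^{m/2}3^{m-t^2}\Big)=e^{-\Omega(m^{4/3})},$$
which is $o(9^{-m})$. $\square$

Let $G=\bigoplus_{j=1}^t\mathbf Z/d_j\mathbf Z$ be isomorphic to the group of a good matrix. A *good map* is a surjective homomorphism $\varphi:\mathbf Z^m\to G$ whose kernel is $M\mathbf Z^m$ for some good $M$. Define
$$S_q(G)=\{(\varphi(x_1),\dots,\varphi(x_q)) : \varphi\text{ is a good map and }x_1,\dots,x_q\in I_K^m\}.$$
Note that $\varphi$ may vary from one tuple to another.

## 5 FORCING THE THRESHOLDS

Håstad (1994) and Alon and Vu (1997) constructed binary threshold functions which require integer weights of size $n^{n/2}e^{-O(n)}$. We must force many different ratios, rather than one large ratio.

For exact systems of linear equations with zero-one coefficients, a single ratio of nearly this size can be prescribed; see Hong and Li (2026, Lemma 6.8) and *Positive discrepancy and the denominators of binary matrices* (2026, Section 5). Two devices used below appear in the latter paper: shortening a vector modulo a lattice, and expanding its coefficients in digits. The second is credited there to Shitov. Our task is to prescribe $k-3$ ratios at once, using only the inequalities that a threshold function imposes.

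**Theorem 5.1 :** There is a constant $C$ such that the following hold for every $G$ as above.

(a) If $n\ge m+Cm^{2/3}\log^2m$, then $N(n,k)\ge|S_{k-3}(G)|/(k-1)!$.

(b) If $n\ge m+Cm^{2/3}\log^2m+Ck\log(mk)/\log k$, then $N(n,k)\ge|G|^{k-3}/(k-1)!$.

**Proof:** A *message* is an element of $S_{k-3}(G)$ in case (a), and of $G^{k-3}$ in case (b). Every class modulo $M\mathbf Z^m$ has a representative in $M[0,1)^m$, and hence in $I_{mK}^m$. So a message has the form $(\varphi(x_1),\dots,\varphi(x_{k-3}))$, where $\varphi$ is a good map with kernel $M\mathbf Z^m$, and the $x_i$ lie in $I_K^m$ in case (a) and in $I_{mK}^m$ in case (b).

We will construct a function $f$ for each message. We will then recover the message from any threshold vector which fits $f$, together with a permutation of $k-1$ objects. This proves the theorem, since one member of a catalogue can then serve at most $(k-1)!$ messages.

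*Encoding the message in integers.* Put
$$B=5m^2K,\qquad \omega_{t+1}=1,\qquad \omega_j=Bd_j\omega_{j+1}\quad(1\le j\le t).$$
These numbers do not depend on the message. A number has at most one expansion
$$\sum_{j=1}^t a_j\omega_j\quad\text{with}\quad a_j\in d_j^{-1}\mathbf Z,\quad |a_j|\le m^2K. \tag{1}$$
Indeed, if two expansions first differ at $j$, then their $j$th terms differ by at least $B\omega_{j+1}$, while the later terms differ by at most $4m^2K\omega_{j+1}$ in total.

Choose $v_j\in[0,1)^m\cap d_j^{-1}\mathbf Z^m$ such that the $j$th coordinate of $\varphi(x)$ is $d_jv_j\cdot x$ modulo $d_j$, and let
$$w=\sum_{j=1}^t\omega_jv_j\in\mathbf Z^m .$$
The integer $w\cdot x_i$ has the expansion (1) with $a_j=v_j\cdot x_i$. It therefore determines $\varphi(x_i)$, even when $\varphi$ is unknown. Also $|w\cdot x_i|\le B\omega_1$.

Choose $y_j\in I_{mK}^m$ which $\varphi$ maps to the $j$th standard generator of $G$. Then $v_l\cdot y_j=c_{lj}+\delta_{lj}/d_j$, where $\delta$ is the Kronecker symbol and the $c_{lj}$ are integers with $|c_{lj}|\le m^2K+1$. Hence
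$$y_j\cdot w-\sum_{l=1}^t c_{lj}\omega_l-B\omega_{j+1}=0. \tag{2}$$

*The function.* Let $b=K+1$, and let $\ell$ be least with $b^\ell>2B$. Then $b^\ell=(mK)^{O(1)}$ and $\ell=O(\log(mk)/\log k)=O(\log m)$.

Suppose that inputs with weights $\xi_i$ are already present, and that $a_i$ are integers with $|a_i|<b^\ell$. Write $a_i=\sum_{e<\ell}a_{ie}b^e$ with $a_{ie}\in I_K$. To *adjoin* the sum $\sum a_i\xi_i$, put $z_\ell=0$, and for $e=\ell-1,\dots,0$ add two inputs of weight
$$z_e=Kz_{e+1}+z_{e+1}+\sum_ia_{ie}\xi_i. \tag{3}$$
This uses $2\ell$ inputs, and $z_0=\sum a_i\xi_i$. Since there are two copies of $z_{e+1}$, equation (3) is a relation among the weights with coefficients in $I_K$.

The inputs of $f$ are as follows.

1. There are $m$ inputs with weight vector $w$, and $t+1$ inputs with weights $\omega_1,\dots,\omega_{t+1}$.
2. The multiple $b^e\omega_j$ is adjoined for each $e<\ell$ and $j\le t$.
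3. The left side of (2) is adjoined for each $j\le t$.
4. In case (b), each sum $w\cdot x_i$ is adjoined.
5. There are $J$ inputs with weights $b^{-1},\dots,b^{-J}$, where $J=O(\ell)$ is chosen below.

The total is $m+O(t\ell^2)$, with a further $2\ell(k-3)$ in case (b). For large $C$ this is at most $n$, and we give any remaining inputs weight zero. Let $W$ be the whole weight vector. The function $f$ has weights $W$ and no bias. Its thresholds $h_1\le\dots\le h_{k-1}$ are the numbers
$$0,\quad\omega_1,\quad w\cdot x_1,\ \dots,\ w\cdot x_{k-3}$$
in sorted order. The permutation used in decoding is the one which sorts this list. Let it put $0$ in position $\alpha$ and $\omega_1$ in position $\beta$.

*Other representations of $f$.* Suppose that $h'$ fits $f$ with weights $W'$. Our decoding uses only differences of thresholds, so we may absorb the bias into $h'$. We mark the entries of $W'$ with primes. Let $\mathbf e$ be the unit vector of the input whose original weight is $b^{-J}$, and let $u=W'\cdot\mathbf e$.

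If $x\in I_K^n$, $x\cdot\mathbf e=0$ and $W\cdot x=h_p$, then $f(x)\ge p>f(x-\mathbf e)$. Therefore
$$W'\cdot x-u<h'_p\le W'\cdot x. \tag{4}$$
Taking $x=0$ gives $-u<h'_\alpha\le0$, and in particular $u>0$. Now $W\cdot x\ge0$ iff $W'\cdot x\ge h'_\alpha$. Applying this to $x$ and $-x$, we find that for all $x\in I_K^n$,
$$W\cdot x=0\ \Rightarrow\ |W'\cdot x|<u,\qquad\qquad W\cdot x>0\ \Rightarrow\ W'\cdot x>0. \tag{5}$$

Write $X\approx Y$ if $|X-Y|\le(mK)^{O(1)}u$. None of the following estimates depends on $J$.

When a sum is adjoined, (3) and (5) show that each step multiplies the error by at most $b$ and adds at most $u$. Hence $|z_0'-\sum a_i\xi_i'|\le b^\ell u$, and so $z'_0\approx\sum a_i\xi'_i$.

Let $M_i$ be a column of $M$. Then $M_i\cdot w=\sum_j(v_j\cdot M_i)\omega_j$, and each $v_j\cdot M_i$ is an integer in $I_{mK}$. Expanding these integers in base $b$ gives a relation with coefficients in $I_K$ among the inputs of items 1 and 2. By (5), $M_i\cdot(w'-\sum_j\omega_j'v_j)\approx0$ for every $i$. Since $\|M^{-1}\|\le m$,
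$$w'\approx\sum_{j=1}^t\omega_j'v_j. \tag{6}$$

The sums adjoined in item 3 have weight zero. By (5), equation (2) therefore holds for the primed weights with $\approx$ in place of equality. Substituting (6) gives $\omega_j'/d_j\approx B\omega'_{j+1}$. With $\lambda=\omega_1'/\omega_1$, it follows that
$$\omega'_{j+1}-\lambda\omega_{j+1}\approx(\omega_j'-\lambda\omega_j)/(Bd_j).$$
The errors in these $t$ steps at worst add, so $\omega_j'\approx\lambda\omega_j$ for all $j\le t+1$. By (6), $w'\approx\lambda w$.

Now apply (4) to each threshold. For $0$ take $x=0$, and for $\omega_1$ take the unit vector of that input. For $w\cdot x_i$ take $x_i$ padded with zeros in case (a), and the unit vector of the adjoined sum in case (b). We conclude that there is a number $E=(mK)^{O(1)}$, independent of $J$ and of the representation, such that
$$|\omega'_{t+1}-\lambda|\le Eu\qquad\text{and}\qquad|h_p'-\lambda h_p|\le Eu\quad\text{for all }p. \tag{7}$$

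*Decoding.* Let $J$ be least with $b^{J-1}\ge21BE$. Each of the weights $\omega_{t+1}=1,b^{-1},\dots,b^{-J}$ exceeds $K$ times the sum of those after it. By (5), the same holds for the primed weights. Their tail sums thus grow by a factor of at least $b$ at each step, and $\omega'_{t+1}\ge b^{J-1}u$. By (7), $\lambda\ge20BEu$. Consequently
$$(h_p'-h_\alpha')/\lambda=h_p+\epsilon_p,\qquad|\epsilon_p|\le1/(10B).$$
Since $h_\beta=\omega_1$ and $|h_p|\le B\omega_1$,
$$\left|\,\omega_1\frac{h_p'-h_\alpha'}{h_\beta'-h_\alpha'}-h_p\right|=\frac{|\omega_1\epsilon_p-h_p\epsilon_\beta|}{\omega_1+\epsilon_\beta}<\frac12 .$$
Rounding recovers every $h_p$. The permutation identifies the integers $w\cdot x_i$, and (1) recovers the message. $\square$

This settles the problem when there are not too many levels, with an error of only a constant factor per input and threshold.

**Theorem 5.2 :** For $4\le k\le n/\log n$,
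$$\log N(n,k)=(k-3)\,n\,\big(\log(k\sqrt n)+O(1)\big).$$

**Proof:** The upper bound is Theorem 3.1. In this range $k\log(nk)/\log k=O(n/\log n)$, so Theorem 5.1(b) applies with $m=n-O(n/\log n)$. A good matrix exists by Theorem 4.1, and its group satisfies
$$\log|G|\ge m\log(K\sqrt m/4)=n\log(k\sqrt n)-O(n).$$
Finally, $\log(k-1)!=O(n)$. $\square$

## 6 SHORT VECTORS IN LATTICES

For larger $k$ we must estimate $|S_q(G)|$. This section collects the tools.

For a lattice $\Gamma$ of rank $r$, let $\det\Gamma$ be its covolume in its span (one if $r=0$), and let $\Gamma^*$ be its dual in that span. Put
$$\rho_s(\Gamma)=\sum_{y\in\Gamma}e^{-\pi|y|^2/s^2},\qquad F_s(\Gamma)=s^r/\det\Gamma .$$
We use the Poisson summation formula and two of its standard consequences (see Banaszczyk, 1993; Regev & Stephens-Davidowitz, 2024):
$$\rho_s(\Gamma)=F_s(\Gamma)\rho_{1/s}(\Gamma^*),\qquad
\rho_{\tau s}(\Gamma)\le\tau^r\rho_s(\Gamma),\qquad
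\rho_s(\Lambda)\le\rho_s(\Gamma)\rho_s(\Lambda/\Gamma). \tag{8}$$
Here $\tau\ge1$. In the last inequality, $\Gamma$ is a primitive sublattice of $\Lambda$, and $\Lambda/\Gamma$ is the projection of $\Lambda$ onto $\Gamma^\perp$.

**Theorem 6.1 :** If $M$ is good, then each of $M\mathbf Z^m$ and $M^T\mathbf Z^m$ has at most $e^{O(m)}$ points in $I_{2K}^m$.

**Proof:** Let $s=8K\sqrt m$. The points in question have length at most $s/4$, and $s|M^{-T}z|\ge|z|$ for all $z$. The first count is therefore at most
$$2\rho_s(M\mathbf Z^m)=\frac{2s^m}{|\det M|}\rho_{1/s}(M^{-T}\mathbf Z^m)\le2\cdot32^m\rho_1(\mathbf Z)^m.$$
The same argument applies to $M^T$. $\square$

The *reverse Minkowski theorem* of Regev and Stephens-Davidowitz (2024) states the following. If a lattice $\Gamma$ has rank at most $\nu$, and all of its sublattices have determinant at least one, then $\rho_{1/\tau}(\Gamma)\le3/2$, where $\tau=10(\log\nu+2)$. Consequences of the next kind are familiar from that work and from Dadush and Regev (2016). We derive the form that we need.

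**Theorem 6.2 :** For every lattice $\Lambda$ of rank $\nu$ and every $s>0$,
$$\rho_s(\Lambda)\le3\tau^\nu\max_{\Gamma\subseteq\Lambda}F_s(\Gamma),$$
where the maximum is over all sublattices, including $\{0\}$.

**Proof:** Let $\Gamma$ attain the maximum, and let $r$ be its rank. Then $\Gamma$ is primitive.

A sublattice $\Pi$ of $\Lambda/\Gamma$ has a preimage on which $F_s$ equals $F_s(\Gamma)F_s(\Pi)$. Hence $F_s(\Pi)\le1$. The reverse Minkowski theorem applies to $s^{-1}(\Lambda/\Gamma)$, and (8) gives $\rho_s(\Lambda/\Gamma)\le\frac32\tau^{\nu-r}$.

If $\Pi$ is a primitive sublattice of $\Gamma^*$ of rank $j$, then $\Gamma\cap\Pi^\perp$ has rank $r-j$ and determinant $\det\Gamma\det\Pi$. Maximality gives $s^j\det\Pi\ge1$. So the reverse Minkowski theorem also applies to $s\Gamma^*$, and
$$\rho_s(\Gamma)=F_s(\Gamma)\rho_{1/s}(\Gamma^*)\le\tfrac32\tau^rF_s(\Gamma).$$
Multiply the two estimates. $\square$

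Schmidt (1968) counted sublattices of bounded determinant in a fixed dimension. We need a rough bound in which the dimension may grow.

**Theorem 6.3 :** The number of sublattices of $\mathbf Z^\nu$ of rank $r$ and determinant at most $\Delta$ is at most $e^{O(\nu^2)}\Delta^{\nu+1}$.

**Proof:** Write a basis as the rows of an $r\times\nu$ matrix. Select $r$ columns whose minor is largest in absolute value. There are at most $2^\nu$ possible selections, and by the Cauchy–Binet formula this minor is at most $\Delta$ in absolute value.

Change the basis so that the selected columns form a matrix $H$ in Hermite normal form, with diagonal $\delta_1,\dots,\delta_r$. The number of possibilities for $H$ is
$$\sum_{\delta_1\cdots\delta_r\le\Delta}\ \prod_i\delta_i^{\,i-1}\le\Delta^{r+1}\Big(\sum_{\delta\ge1}\delta^{-2}\Big)^r\le2^r\Delta^{r+1}.$$
By Cramer's rule, each of the other $\nu-r$ columns lies in $H[-1,1]^r$. This set is covered by $3^r$ fundamental domains of $H\mathbf Z^r$, so it contains at most $3^r\Delta$ integer points. $\square$

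## 7 NEURONS WITH MANY LEVELS

Suppose that $K$ is about $m$. Then $G$ has about $m^{3m/2}$ elements, and one good map sends $I_K^m$ to only about $m^m$ of them. One map therefore reaches a fraction of about $m^{-qm/2}$ of $G^q$. There are about $m^{m^2}$ good maps, so the most we can hope for is that they reach a substantial part of $G^q$ for $q$ up to $2m$. We show that they do.

**Theorem 7.1 :** If $K\ge m/(3\log m)$, then there is a good matrix whose group $G$ satisfies
$$|S_{2m}(G)|\ge|G|^{2m}K^{-o(m^2)}.$$

**Proof:** Put $\nu=2m$ and $s=8\sqrt m$. Under the hypothesis on $K$, both $(\log m)^{O(m^2)}$ and $(K\sqrt m)^{O(mt)}$ are $K^{o(m^2)}$.

There are at most $(K\sqrt m)^{mt}$ possibilities for $(d_1,\dots,d_t)$. By Theorem 4.1, there is a $G$ for which the set $\mathcal M$ of good matrices with group isomorphic to $G$ satisfies
$$|\mathcal M|\ge(2K+1)^{m^2}K^{-o(m^2)}. \tag{9}$$
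For each $M\in\mathcal M$, fix a good map $\varphi_M$ with kernel $M\mathbf Z^m$. Choose $M\in\mathcal M$ and $x_1,\dots,x_\nu\in I_K^m$ independently and uniformly, and form the tuple $(\varphi_M(x_i))_{i\le\nu}$. By the Cauchy–Schwarz inequality, it suffices to prove that two independent such tuples coincide with probability at most $|G|^{-\nu}K^{o(m^2)}$.

*Passing to a dual lattice.* For $M,M'\in\mathcal M$, let $A$ be the block diagonal matrix with blocks $M$ and $M'$, and define
$$L=\{(x,x')\in\mathbf Z^\nu:\varphi_M(x)=\varphi_{M'}(x')\},\qquad\Lambda=A^TL^*.$$
The probability of coincidence is $\mathbf E\,p^\nu$, where $p=|L\cap I_K^\nu|/(2K+1)^\nu$. We have $\det L=|G|$, and $|A^Ty|\le Ks|y|$ for all $y$. So (8) gives
$$p\le\frac{e^{\pi\nu}\rho_K(L)}{K^\nu}=\frac{e^{\pi\nu}\rho_{1/K}(L^*)}{|G|}\le\frac{e^{\pi\nu}\rho_s(\Lambda)}{|G|}.$$
It remains to prove that
$$\mathbf E\,\rho_s(\Lambda)^\nu\le K^{o(m^2)}. \tag{10}$$

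The lattice $\Lambda$ has three properties that we will use.

(i) *It lies in $\mathbf Z^\nu$, and $\mathbf Z^\nu/\Lambda\cong G$.* This follows by duality from $A\mathbf Z^\nu\subseteq L$ and $L/A\mathbf Z^\nu\cong G$.

(ii) *It contains the rows of $A$.* This holds because $\mathbf Z^\nu\subseteq L^*$.

(iii) *It determines $(M,M')$ up to $e^{O(m^2)}$ possibilities.* Since $L$ projects onto the first factor $\mathbf Z^m$, we have $(y,0)\in L^*$ iff $y\in\mathbf Z^m$. Thus $\Lambda\cap(\mathbf R^m\times0)=M^T\mathbf Z^m\times0$. By Theorem 6.1, this leaves $e^{O(m)}$ possibilities for each row of $M$. The same holds for $M'$.

*The chance of containing a given sublattice.* Fix $\Gamma\subseteq\mathbf Z^\nu$ of rank $r$ with $\det\Gamma\le s^r$. We claim that
$$\Pr[\Gamma\subseteq\Lambda]\le K^{-rm+o(m^2)}. \tag{11}$$
Suppose that $\Gamma\subseteq\Lambda$. Since $A$ is nonsingular, some $\nu-r$ of its rows generate, together with $\Gamma$, a lattice $\Lambda_0$ of full rank. Every row of $A$ lies in $I_K^m\times0$ or $0\times I_K^m$. So there are at most $2^\nu(2K+1)^{m(\nu-r)}$ possibilities for $\Lambda_0$. The group $Q=\mathbf Z^\nu/\Lambda_0$ has order at most $s^r(K\sqrt m)^{\nu-r}$.

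By (i) and (ii), $\Lambda/\Lambda_0$ is the kernel of a homomorphism from $Q$ to $G$. Since $G$ is a sum of $t$ cyclic groups, there are at most $|Q|^t=K^{o(m^2)}$ such homomorphisms. By (iii), at most $(2K+1)^{m(\nu-r)}K^{o(m^2)}$ pairs $(M,M')$ have $\Gamma\subseteq\Lambda$. Dividing by $|\mathcal M|^2$ and using (9) proves (11).

*Summing over sublattices.* A maximizing sublattice in Theorem 6.2 has $F_s(\Gamma)\ge1$. Hence
$$\mathbf E\,\rho_s(\Lambda)^\nu\le(3\tau^\nu)^\nu\sum_{r=0}^\nu\ \sum_\Gamma\frac{s^{r\nu}}{(\det\Gamma)^\nu}\Pr[\Gamma\subseteq\Lambda],$$
where the inner sum is over $\Gamma\subseteq\mathbf Z^\nu$ of rank $r$ with $1\le\det\Gamma\le s^r$. Split this range into dyadic intervals. Theorem 6.3 gives
$$\sum_\Gamma(\det\Gamma)^{-\nu}\le e^{O(m^2)}s^r=e^{O(m^2)}.$$
Since $s^{r\nu}=(64m)^{rm}$, it follows from (11) that
$$\mathbf E\,\rho_s(\Lambda)^\nu\le K^{o(m^2)}\sum_{r=0}^{2m}(64m/K)^{rm}.$$
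Finally $64m/K\le192\log m$, which proves (10). $\square$

The case $q=2m$ controls all other lengths.

**Theorem 7.2 :** For the group $G$ of Theorem 7.1, uniformly in $q\ge1$,
$$\log|S_q(G)|\ge(1-o(1))\cdot\begin{cases}qm\log(K\sqrt m)&\text{if }q\le2m,\\ qm\log K+m^2\log m&\text{if }q>2m.\end{cases}$$

**Proof:** Recall that $\log|G|\ge(1-o(1))\,m\log(K\sqrt m)$.

Suppose that $q\le2m$. Shearer's inequality (Chung et al., 1986) states that if a family of sets of coordinates covers every coordinate $q$ times, then the $q$th power of the size of a finite set of tuples is at most the product of the sizes of its projections. Apply it to the $2m$ cyclic intervals of length $q$. Each projection of $S_{2m}(G)$ is $S_q(G)$, so $|S_q(G)|\ge|S_{2m}(G)|^{q/(2m)}$.

Suppose that $q>2m$. By Theorem 6.1, a good map is at most $e^{O(m)}$-to-one on $I_K^m$, so it takes at least $K^me^{-O(m)}$ values there. Each tuple of $S_{2m}(G)$ can be extended using the map that produced it. Hence
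$$|S_q(G)|\ge|S_{2m}(G)|\,\big(K^me^{-O(m)}\big)^{q-2m}.$$
In both cases the result follows from Theorem 7.1. $\square$

## 8 THE SMALLEST CATALOGUE

We can now answer the question for every number of levels.

**Theorem 8.1 :** As $n\to\infty$, uniformly in $k\ge4$,
$$\log N(n,k)=(1+o(1))\min\{(k-3)\,n\log(k\sqrt n),\ (n+k)\,n\log k\}.$$

**Proof:** For $k\le n/\log n$ and large $n$, the first term is the smaller, and Theorem 5.2 applies. So let $k>n/\log n$. The upper bound follows from Theorems 3.1 and 3.2.

For the lower bound, put $m=n-\lceil Cn^{2/3}\log^2n\rceil$ and $q=k-3$. Then $m\sim n$, $\log K\sim\log k$, and $K\ge m/(3\log m)$ for large $n$. Combine Theorems 5.1(a) and 7.2, noting that $\log(k-1)!=o(kn\log k)$.

If $q\le2m$, we obtain $1-o(1)$ times the first term. If $q>2m$, we obtain
$$\log N(n,k)\ge(1-o(1))(kn\log k+n^2\log n).$$
The expression in the last parentheses differs from the second term by $n^2\log(k/n)=O(kn)$, which is negligible. $\square$

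The two terms cross at $k\sim2n$. This is the point beyond which sharing thresholds between functions yields no first-order saving.

**Theorem 8.2 :** Let $c>0$ be fixed and $k=\lfloor cn\rfloor$. Then
$$\lim_{n\to\infty}\frac{\log N(n,k)}{\log T(n,k)}=\min\Big\{\frac{3c}{2c+2},\,1\Big\}.$$

**Proof:** By Theorem 8.1, $\log N(n,k)\sim\min\{3c/2,\,1+c\}\,n^2\log n$. In view of Theorem 3.2, it suffices to show that $\log T(n,k)\ge(1+c-o(1))\,n^2\log n$.

Take $m$ as in the last proof and $\mathcal M$ as in (9). For $M\in\mathcal M$, let $W$ be the weight vector built from $\varphi_M$ in Theorem 5.1(a). Let $\chi_M$ be the Boolean function which indicates whether $W\cdot x\ge0$. It determines which points of $I_K^n$ are orthogonal to $W$.

By the uniqueness of (1), a point $x\in I_K^m$ lies in $M\mathbf Z^m$ iff $w\cdot x=\sum a_j\omega_j$ for some integers $a_j\in I_{mK}$. Using the inputs of item 2, each such equation says that $W$ is orthogonal to a point of $I_K^n$ which depends only on $x$ and the $a_j$. So $\chi_M$ determines $M\mathbf Z^m\cap I_K^m$. By Theorem 6.1, it determines $M$ up to $e^{O(m^2)}$ possibilities. There are therefore at least $k^{(1-o(1))n^2}$ distinct functions $\chi_M$.

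Represent each of them with weights whose sums are distinct. Its threshold occupies one of the $k^n-1$ gaps between consecutive sums. Placing $k-2$ more thresholds in other gaps gives
$$\binom{k^n-2}{k-2}\ge k^{(n-1)(k-2)}$$
distinct $k$-ary threshold functions. Each $k$-ary function arises from at most $k-1$ of the Boolean functions, and the bound follows. $\square$

## 9 CONCLUSION

Canonical thresholds fail by as much as the two elementary upper bounds permit. A ternary neuron can be programmed entirely through its weights and bias. For fixed $k\ge4$, even with arbitrary real weights, a further $(1+o(1))\frac{k-3}{2}\,n\log_2n$ bits are needed to select the output function. Once there are twice as many levels as inputs, selecting the output function takes asymptotically as many bits as specifying the whole function.

These results concern exact computation by a single neuron in the worst case. We have not determined the size of a catalogue which fits almost all threshold functions, nor the asymptotics of $N(n,k)$ for fixed $n$ and growing $k$.
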